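# Least Bullwhip Effect of Supply Networks: Exact Limits of Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Orders reach the top of a supply network along paths of different lengths, so their fluctuations can cancel. We determine how far this can reduce the bullwhip effect (BWE) in linear networks of any size in which every order passes through at least $n$ firms. (i) If all firms use the same order-up-to policy, with a moving average or exponential smoothing forecast, the infimum of the worst-case BWE over all stable networks is exactly $\lambda^n$. With a one-period order delay, $\lambda$ is given by the Riemann map of the filled Nyquist curve, and layered networks are exponentially suboptimal. With no delay, they are optimal. (ii) With a one-period delay and $\lambda>1$, ARMA demand and noisy seasonal demand change the optimum only by a bounded factor. In the seasonal case we find its limit. (iii) For any stable linear policy shared by all firms, the best growth rate of the worst-case BWE among acyclic networks lies between $R$ and $4R$, where $R$ is the largest gain of the policy at zero phase shift. (iv) If firms use finitely many linear policies that raise inventory when demand rises, then under any nondeterministic stationary demand the BWE of every stable network is at least exponential in its mean path length.

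## 1 Introduction

The bullwhip effect (BWE) is the growth of order variability from the market toward upstream suppliers (Lee et al., 1997). In a serial chain of $n$ identical firms, its worst-case value is $\phi^n$, where $\phi$ is the peak gain of one firm. Real supply networks also contain links inside a layer, links that skip layers, and cycles.

Yü, Cai and Gao (2022) asked how the BWE changes with network structure and market demand. They found that a layered network of identical firms, with identically distributed stationary markets, behaves like a serial chain. For other networks they proposed a formula based on an absorbing Markov chain. Their work leaves the design questions open. What is the least BWE that any structure can deliver, and which structures deliver it? When is exponential amplification unavoidable?

We make four contributions. **First**, we solve the worst-case design problem exactly, at every depth, for identical firms using an order-up-to policy from a class that contains the policy of Yü et al. (Proposition 1). For their policy, adding suitable rings of intermediaries to each layer lowers the BWE by an exponential factor. **Second**, for odd order delays and $\lambda>1$, we show that a given demand affects the optimum only by a bounded factor, provided a certain relative entropy is finite. We identify the limiting factor when the spectral density has the period of the forecast filter (Proposition 2). **Third**, for acyclic networks with any common linear policy, we locate the optimal worst-case rate within a factor of four. We also decide exactly when structure can remove the BWE and when it cannot help (Proposition 3). **Fourth**, we prove an exponential lower bound for all stable networks of heterogeneous firms whose inventories rise with demand (Proposition 4).

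Section 2 reviews earlier work, and Section 3 contains the model and the results. Section 4 gives examples, and Section 5 concludes. The two long proofs are in the Appendix.

## 2 Literature Review

One line of research fixes the structure and studies the policy. Chen et al. (2000) use the statistical approach, and Dejonckheere et al. (2003) use transfer functions. Daganzo (2004) proves that a serial chain exhibits the BWE whenever inventory rises with sustained demand, and Ouyang and Daganzo (2006) give frequency domain tests. More recently, Long et al. (2026) bound the exponential growth in a serial chain, and Caldentey et al. (2026) optimize the policy in a two-tier chain. Proposition 4 extends Daganzo's conclusion to arbitrary networks, for linear policies.

A second line studies structure. Helbing et al. (2004) and Ouyang and Li (2010) give spectral conditions for amplification in a given network. Sodhi and Tang (2011) treat trees, and Dominguez et al. (2014) compare serial and divergent networks. Ferrari (2023) relates amplification to upstreamness in a production network with a particular inventory rule. Outside supply chains, Herman et al. (2015) prove exponential growth for asymmetric vehicle platoons. Barmpoutis and Murray (2011) observe that pathways with different phase shifts can cancel noise. We know of no earlier work that finds the optimum of the BWE over all topologies.

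Several of our tools have precedents. The Schwarz lemma and the conformal map of a slit plane were used for gain margins by Tannenbaum (1980). The inversion step in Lemma 1 is of the kind used in free probability by Belinschi and Bercovici (2005). Proposition 2 follows the pattern of Szegő–Widom asymptotics (Widom, 1969), and its positivity step goes back to Poincaré (1883). The difficulty here is that order shares must be nonnegative. Bergweiler and Eremenko (2015) describe what this constraint allows asymptotically for polynomials. We show that for order-up-to policies with odd delay the unconstrained extremal function already satisfies it.

## 3 Methodology

### 3.1 Inventory Control Policy

Write $\mathbb D$ for the open unit disc, $\mathbb T$ for the unit circle, $\ell$ for normalized length on $\mathbb T$, and $\mathbb H$ for the upper half-plane. We use the lag variable $q=z^{-1}$.

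In the model of Yü et al., a firm with lead time $L$ and moving average window $P$ turns its total demand into its total order through the transfer function
$$F(q)=q\Big(1+\frac LP(1-q^P)\Big).\tag{1}$$
In general, a *policy* is a nonconstant real rational function $F$ with no pole in $\overline{\mathbb D}$ and with $F(1)=1$. An *order-up-to policy* is one of the form
$$F(q)=q^dE(q^P),\qquad E(Q)=\prod_j\frac{(1-\beta_j)(1-c_jQ)}{(1-c_j)(1-\beta_jQ)},\qquad 0\le\beta_j<c_j<1.\tag{2}$$
The product is finite and nonempty, and the integer $d\ge0$ is the order delay. Eq. (1) has $d=1$, $\beta=0$ and $c=L/(L+P)$. Exponential smoothing with constant $\alpha$ has $P=1$, $\beta=1-\alpha$ and $c=(\beta+L\alpha)/(1+L\alpha)$.

For any policy, put
$$K=F(\overline{\mathbb D}),\qquad \phi=\max_{w\in K}|w|,\qquad R=\max(K\cap\mathbb R).$$
Then $1\le R\le\phi$. Since $R\in\partial K\subset F(\mathbb T)$, it is the largest gain at a frequency where orders are in phase with demand.

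In Eq. (2) we take $d$ and $P$ coprime. Removing a common factor does not change $K$, so this loses nothing in Proposition 1.

A *network* consists of finitely many firms, a probability vector $\pi$ of market shares, and a matrix $\mathbf W\ge0$. The matrix has zero diagonal, row sums at most one and spectral radius less than one. Firm $i$ sends the share $\mathbf W_{ij}$ of its order to firm $j$. It sends the remaining share $r_i$ to external suppliers.

These data define an absorbing Markov chain. Let $N$ be the number of firms it visits, counted with repetition. The *depth* of the network is the least possible value of $N$, and its *mean path length* is $\bar N=\mathbb E N$.

### 3.2 Metric for the Bullwhip Effect

Let $\mathbf F(q)$ be the diagonal matrix of the firms' policies. The transfer function from market demand to the total order received by external suppliers is
$$T(q)=\pi^{\top}(\mathbf I-\mathbf F(q)\mathbf W)^{-1}\mathbf F(q)\,r.$$
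The network is *stable* if $\det(\mathbf I-\mathbf F(q)\mathbf W)\neq0$ on $\overline{\mathbb D}$. Acyclic networks are always stable.

Market demand is stationary, with spectral measure $\mu$ on $\mathbb T$ normalized to mass one. Let $f$ be the density of the absolutely continuous part of $\mu$ with respect to $\ell$. The BWE is the ratio of the standard deviations of output and demand. It and its worst case over demands are
$$\Phi(\mu)=\Big(\int|T|^2d\mu\Big)^{1/2},\qquad \Phi^*=\max_{\mathbb T}|T|.$$
For a policy shared by all firms, let $\Phi_n(\mu)$ and $\Phi_n^*$ be the infima of these quantities over all stable networks of depth at least $n\ge1$.

### 3.3 Frequency Domain Analysis

Suppose that all firms use $F$. Then $T=G\circ F$, where
$$G(w)=w\,\pi^\top(\mathbf I-w\mathbf W)^{-1}r$$
is the generating function $\mathbb E\,w^N$ of the path length. It satisfies $G(1)=1$, and the order of its zero at $0$ is the depth. In a stable network $G$ has no pole on $K$, and $\Phi^*=\max_K|G|$.

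Placing stable networks in series multiplies their generating functions and preserves stability. A layered network with $n$ layers has $G=w^n$ and $\Phi^*=\phi^n$, whatever its widths.

**Remark 1.** The node-to-node formula of Yü et al. inserts the modulus $|F|$ into the Markov chain, which gives $G(|F|)$ in place of $|G(F)|$. The two agree when all paths have the same length. Otherwise the first ignores cancellation between paths, which is the source of all the improvements below.

### 3.4 Impact of Network Structure and Market Demand on BWE

A *ring* with parameter $t\in[0,1)$ is a cycle of $P$ firms. Its entry firm sends the share $1-t$ upstream and the share $t$ around the cycle. The other firms pass on everything. For $P=1$, to avoid a self-link, we use instead $k>\phi+1$ firms, each sending $t/(k-1)$ to each of the others and $1-t$ upstream. In both cases the generating function is $(1-t)w/(1-tw^P)$.

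**Proposition 1.** *Let all firms use the order-up-to policy (2).*

*(i) If $d$ is odd, then $K$ is the closure of a Jordan domain $\Omega\ni0$. Let $\psi:\Omega\to\mathbb D$ be the conformal map with $\psi(0)=0$ and $\psi'(0)>0$, extended continuously to $K$. Then, for every $n$,*
$$\Phi_n^*=\lambda^n,\qquad \lambda=\frac1{\psi(1)}.$$
*If $R=1$ then $\lambda=1$, and otherwise $R<\lambda<\phi$. The infimum is approached by $n$ identical blocks in series, each made of rings in parallel. It is also approached by acyclic networks in which every firm splits its order equally.*

*(ii) If $d$ is even, then $R=\phi$ and $\Phi_n^*=\phi^n$ for every $n$.*

**Proof.** (i) We use Lemmas 1 and 2 below. For a stable network of depth at least $n$, the function $G/\psi^n$ is holomorphic in $\Omega$ and continuous on $K$. Since $|\psi|=1$ on $\partial\Omega$, the maximum principle gives
$$\lambda^n=\frac{G(1)}{\psi(1)^n}\le\max_{\partial\Omega}|G|=\Phi^*.$$

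For the converse, take $0<s<1$. By Lemma 1, $|\psi(sw)|<1$ on $K$, and
$$\psi(sw)=\int\frac{sw}{1-ts^Pw^P}\,d\nu(t).$$
The integrand is continuous on $[0,R^{-P}]\times K$, so Riemann sums converge uniformly on $K$. Normalize them at $w=1$ and take $s$ close to $1$. For any $\varepsilon>0$ we obtain a finite mixture
$$H(w)=\sum_i\pi_i\frac{(1-t_i)w}{1-t_iw^P},\qquad 0\le t_i<R^{-P},\qquad \max_K|H|\le\lambda+\varepsilon .$$

This is the generating function of rings in parallel, with market shares $\pi_i$. For $P\ge2$, a ring has determinant $1-t_iw^P$, which does not vanish on $K$ by Lemma 1(a). For $P=1$, the extra eigenvalue $-t_i/(k-1)$ has modulus less than $1/\phi$ and is harmless. So the block is stable, and $n$ copies in series give $\Phi^*\le(\lambda+\varepsilon)^n$. The acyclic statement follows by applying Lemma 2 to $\psi(sw)^n$.

If $R=1$, then $1\in\partial\Omega$ and $\psi(1)=1$. Otherwise we use $R\mathbb D\subset\Omega\subset\phi\mathbb D$. Since $\psi$ is not linear, the Schwarz lemma gives $1/\phi<\psi(1)<1/R$.

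(ii) Here $P$ is odd, so $F(-1)=E(-1)$. This equals $\phi$, because each factor of $E$ has its largest modulus on $\mathbb T$ at $-1$. As $F$ is real on $[-1,1]$, we get $[1,\phi]\subset K$ and $R=\phi$.

The spectral radius of $\mathbf W$ is an eigenvalue and is less than one. Stability therefore forces it below $1/\phi$. Hence $\Phi^*\ge G(\phi)=\mathbb E\,\phi^N\ge\phi^n$, and a layered network attains this bound. ∎

**Lemma 1.** *Let $F$ be given by Eq. (2) with $d$ odd.*

*(a) The set $K$ is the closure of a Jordan domain $\Omega$ with $R\mathbb D\subset\Omega\subset\phi\mathbb D$ and $sK\subset\Omega$ for $0\le s<1$. It contains no $w$ with $w^P\in(R^P,\infty)$. We have $R=1$ exactly when $d=1$ and $F'(1)\ge0$.*

*(b) The set $\mathcal B=\{q\in\mathbb T:|F(q)|\ge R\}$ is mapped by $F$ onto $\partial\Omega$, injectively apart from finitely many points. If $R>1$, then $F'\neq0$ on $\mathcal B$, and $\partial\Omega$ consists of finitely many analytic arcs meeting at interior angles in $(0,2\pi)$.*

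*(c) There is a finite positive measure $\nu$ on $[0,R^{-P}]$, not concentrated at $0$, such that*
$$\psi(w)=\int\frac{w}{1-tw^P}\,d\nu(t),\qquad w\in\Omega.$$

The proof is in Appendix A. Part (c) is the key step: it says that the extremal function of the Schwarz lemma is a mixture of rings.

**Lemma 2.** *For any policy, let $X$ be the complement of the unbounded component of $\mathbb C\setminus(K\cup R\overline{\mathbb D})$. Let $g\not\equiv0$ be holomorphic on a connected neighborhood of $X$. Suppose that its Taylor coefficients at $0$ are nonnegative and that it vanishes there to order at least $n\ge1$. Then $g/g(1)$ is a uniform limit on $K$ of generating functions of acyclic networks with equal splits and depth at least $n$.*

**Proof.** The set $X$ is connected, is symmetric about $\mathbb R$, and misses $(R,\infty)$. We claim that $h=g/w^n=\sum h_kw^k$ is a uniform limit on $X$ of polynomials with nonnegative coefficients.

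Suppose not. By the Hahn–Banach theorem there is a complex measure $\eta$ on $X$ with $\operatorname{Re}\int w^kd\eta\ge0$ for all $k\ge0$ and $\operatorname{Re}\int h\,d\eta<0$. After averaging $\eta$ with its conjugate reflection, all these integrals are real. Put $m_k=\int w^kd\eta\ge0$.

The function $C(z)=\int(z-w)^{-1}d\eta(w)$ is holomorphic off $X$, and in particular along $(R,\infty)$. Near infinity it equals $\sum m_kz^{-k-1}$. Pringsheim's theorem says that a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. Hence this series converges for $|z|>R$. Its sum equals $C$ on the connected set $\mathbb C\setminus X$.

Take a cycle in the domain of $h$ that winds once around $X$ and does not wind around any point outside that domain. Replace $C$ by the series, and deform the cycle to a circle of radius slightly larger than $R$. This gives
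$$\int h\,d\eta=\frac1{2\pi i}\oint h(z)C(z)\,dz=\sum_kh_km_k\ge0,$$
a contradiction.

So $g/g(1)$ is a uniform limit of polynomials $\sum_{k\ge n}p_kw^k$ with rational $p_k\ge0$ summing to one. Each is realized by one retailer that splits its order equally among disjoint serial chains of suitable lengths. ∎

**Remark 2.** The ring construction does not hide a faster growth inside the network. The transfer function from the market to a firm in block $l$ is $H(F)^{l-1}$ times one of finitely many fixed stable functions. Its gain is therefore at most $C_\varepsilon(\lambda+\varepsilon)^l$.

We next fix the demand. Let $d$ be odd and $R>1$, so that $1\in\Omega$. Pull the harmonic measure of $\Omega$ at $1$ back to $\mathcal B$ through $F$, and write the result as $m\,d\ell$. Define
$$D=\int_{\mathcal B}m\log\frac mf\,d\ell\in[0,\infty].$$

Near a corner of angle $\alpha<2\pi$, the density of harmonic measure is of order $\mathrm{dist}^{\pi/\alpha-1}$ (Pommerenke, 1992, Theorem 3.9). Hence $m\in L^2$ by Lemma 1(b), and $D<\infty$ whenever $\log f\in L^2$. This covers ARMA demand. It also covers sinusoids plus white noise, for which $f$ is a positive constant.

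**Proposition 2.** *Let all firms use policy (2) with $d$ odd and $R>1$. For every stationary demand, $\Phi_n(\mu)/\lambda^n$ is nonincreasing in $n$, and*
$$e^{-D/2}\lambda^n\le\Phi_n(\mu)\le\lambda^n .$$
*If $f(e^{2\pi i/P}q)=f(q)$ almost everywhere, then*
$$\lim_{n\to\infty}\frac{\Phi_n(\mu)}{\lambda^n}=e^{-D/2}.$$
*This condition holds for every demand when $P=1$, and for sinusoids plus white noise for every $P$.*

**Proof.** The upper bound follows from Proposition 1. Appending a block $H$ gives $\Phi_{n+1}(\mu)\le\lambda\Phi_n(\mu)$.

For the lower bound we may assume $D<\infty$. We use the subharmonicity of $\log|G/\psi^n|$ and then Jensen's inequality:
$$\log\lambda^{2n}\le\int_{\mathcal B}m\log|T|^2d\ell=D+\int_{\mathcal B}m\log\frac{|T|^2f}{m}\,d\ell\le D+\log\Phi(\mu)^2.\tag{3}$$
The limit is proved in Appendix B. ∎

**Remark 3.** When $D<\infty$, the policy alone fixes the optimal growth rate. For sinusoids plus white noise, the limiting constant depends on demand only through the share of its variance that is noise. With several uncorrelated markets, $\Phi^2$ is a variance-weighted average of single-market values. Adding markets with $D<\infty$ therefore does not change the optimal rate.

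We now allow any policy. Let $M_n$ be the infimum of $\Phi^*$ over acyclic networks of depth at least $n$. Series composition makes $M_n$ submultiplicative, so $\lambda_F=\lim M_n^{1/n}=\inf M_n^{1/n}$ exists.

**Proposition 3.** *Let all firms use the same policy $F$. Then, for every $n$,*
$$R^n\le M_n\le\big(\sqrt R+\sqrt{R-1}\big)^{2n}<(4R)^n .$$
*In particular, acyclic networks of every depth can bring the worst-case BWE arbitrarily close to $1$ if and only if $R=1$. Moreover, $\lambda_F=\phi$ if and only if $R=\phi$.*

**Proof.** Since $R\in K$, every acyclic network of depth at least $n$ has $\Phi^*\ge\mathbb E R^N\ge R^n$.

For $R'>R$, consider
$$\chi(w)=\frac{1-\sqrt{1-w/R'}}{1+\sqrt{1-w/R'}}=\sum_{k\ge1}\frac1{k+1}\binom{2k}k\Big(\frac w{4R'}\Big)^k .$$
It maps $\mathbb C\setminus[R',\infty)$, which contains $X$, into $\mathbb D$. Lemma 2 applied to $\chi^n$ gives
$$M_n\le\chi(1)^{-n}=\big(\sqrt{R'}+\sqrt{R'-1}\big)^{2n}.$$
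Now let $R'$ decrease to $R$.

If $R=\phi$, then $\lambda_F=\phi$, because $R^n\le M_n\le\phi^n$. Suppose $R<\phi$. Then $|F|$ is not constant on $\mathbb T$, so $Z=\{w\in K:|w|=\phi\}$ is finite. It contains no positive number. For each $v\in Z$, choose $k\geq 1$ with $\operatorname{Re}v^k\le0$. The polynomial
$$w^{2k}-2(\operatorname{Re}v^k)\,w^k+|v|^{2k}$$
has nonnegative coefficients and vanishes at $v$. Let $H$ be the product of these polynomials, normalized by $H(1)=1$.

Then $w^nH$ is the generating function of an acyclic network of depth $n$. Since $H$ vanishes on $Z$, we have $\max_K|(w/\phi)^nH(w)|\to0$. Thus $M_n<\phi^n$ for some $n$, and $\lambda_F<\phi$. ∎

**Remark 4.** Neither bound can be improved in terms of $R$ alone. Proposition 1(ii) attains the lower one. For the upper one, fix $R'>1$, put $b=\chi(1)$, and take $b<s'<s<1$ and $0<\beta<1$. Define
$$F=\frac{4R'B}{(1+B)^2},\qquad B(q)=sq\Big(1-\Big(1-\frac bs\Big)\frac{1-\beta}{1-\beta q}\Big).$$
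Then $B(1)=b$ and $|B|\le s$ on $\overline{\mathbb D}$, so $F=\chi^{-1}\circ B$ is a policy with $R<R'$. As $\beta\to1$, $B\to sq$ locally uniformly in $\mathbb D$, so eventually $B(\mathbb D)\supset s'\overline{\mathbb D}$. The Schwarz lemma for $G\circ\chi^{-1}$ then gives $\lambda_F\ge s'/b$, and $s'$ may be arbitrarily close to $1$.

Finally, we let the firms differ. After a unit step in demand, a firm's cumulative orders eventually exceed its cumulative demand by $-F'(1)$. So $F'(1)<0$ means that its inventory position rises with demand.

**Proposition 4.** *Fix finitely many policies with $F_i'(1)<0$. There is $x>1$ with the following property. For every nondeterministic demand, meaning $\log f\in L^1$, there is $c>0$ such that every stable network of firms using these policies satisfies*
$$\Phi(\mu)\ge c\,x^{\bar N}.$$
*The same holds for all policies (1) with $L_i\ge L>1$ and $P_i\le P$, with*
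$$x=L^{-1/P}\Big(\frac{P+L}{P+1}\Big)^{1+1/P}.$$

**Proof.** Choose $q_0\in(0,1)$ and $x>1$ such that every $F_i$ is positive on $[q_0,1]$ and $F_i(q_0)\ge x$. In the first case, any $q_0$ close to $1$ works.

In the second case, $(1-q^P)/P$ decreases in $P$. So on $[0,1]$ every $F_i$ dominates the policy (1) with parameters $L$ and $P$. That policy attains its maximum $x>1$ at the point $q_0$ with $q_0^P=(P+L)/(L(P+1))$.

On $[q_0,1]$ the matrix $\mathbf F(q)\mathbf W$ is nonnegative, so its spectral radius is an eigenvalue. This radius is continuous in $q$ and less than one at $q=1$. By stability it never equals one. Hence the expansion of $T(q_0)$ over paths converges, and Jensen's inequality gives
$$T(q_0)\ge\mathbb E\,x^N\ge x^{\bar N}.$$

Let $p$ be the Poisson kernel at $q_0$. Applying the argument of Eq. (3) to the subharmonic function $\log|T|$ gives
$$\log T(q_0)^2\le\int p\log\frac pf\,d\ell+\log\Phi(\mu)^2 .$$
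The integral is finite because $\log f\in L^1$, and it does not depend on the network. ∎

## 4 Numerical Examples

For policy (1) we have $F'(1)=1-L$. If $L=1$, then $\lambda=1$, so structure alone can bring the BWE arbitrarily close to $1$ at every depth. If $L\ge2$, then $\lambda>1$.

For $P=1$ and $L>1$, the rate has a closed form. Define $\theta_*$ by $\cos\theta_*=(1+L)/(2L)$. Then
$$F(q)=L\cos^2\theta_*-L(\cos\theta_*-q)^2,\qquad R=L.$$
By Appendix A, $F$ maps the segment $\{q\in\mathbb D:\operatorname{Re}q<\cos\theta_*\}$ conformally onto $\Omega$ minus the slit $[L\cos^2\theta_*,L)$.

With $\gamma=\pi/(2\pi-2\theta_*)$, the function
$$u(q)=\tan\Big(\gamma\arctan\frac{\cos\theta_*-q}{\sin\theta_*}\Big)$$
maps the same segment onto the right half of $\mathbb D$. It is odd in $\cos\theta_*-q$. So $u^2$, viewed as a function of $w=F(q)$, maps $\Omega$ conformally onto $\mathbb D$.

The points $w=0$ and $w=1$ correspond to $q=0$ and $q=1/L$. They are sent to $\tan^2a_0$ and $\tan^2a_1$, where $a_0=\gamma(\pi/2-\theta_*)$ and $a_1=\gamma\theta_*/2$. Therefore
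$$\psi(1)=\frac{\tan^2a_0-\tan^2a_1}{1-\tan^2a_0\tan^2a_1}=\tan(a_0+a_1)\tan(a_0-a_1).$$
Since $a_0+a_1=\pi/4$,
$$\lambda=\cot\frac{\pi(\pi-3\theta_*)}{4(\pi-\theta_*)}.$$

**Table 1.** Worst-case growth per layer for policy (1) with $P=1$.

| $L$ | $R$ | Optimal rate $\lambda$ | Layered rate $\phi$ | Reduction $(\phi/\lambda)^5$ at depth 5 |
|---|---|---|---|---|
| 1 | 1 | 1 | 3 | 243 |
| 2 | 2 | 3.06 | 5 | 11.7 |
| 3 | 3 | 4.67 | 7 | 7.6 |
| 4 | 4 | 6.24 | 9 | 6.3 |

Long windows can leave much less room. For $L=4$ and $P=19$, the values simulated by Yü et al., we have $R\approx1.36$ and $\phi\approx1.42$. No structure can lower the growth per layer by more than about five percent.

## 5 Conclusions

For identical firms with an order-up-to policy (2), the least worst-case BWE at depth $n$ is exactly exponential in $n$. With an odd order delay, the rate is a conformal invariant of the filled Nyquist curve and is approached by rings of intermediaries. With an even delay, layered networks cannot be improved. For a general common policy, the gain at zero phase shift determines the best acyclic rate within a factor of four.

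These results concern linear dynamics and place no cost on the number of firms. Three questions remain open: the optimum under a budget on network size, the exact rate for heterogeneous firms, and the limiting constant in Proposition 2 when $f$ lacks the stated symmetry.

## Appendix A. Proof of Lemma 1

Put $\tilde F(Q)=Q^dE(Q)^P$, so that $F(q)^P=\tilde F(q^P)$.

**Step 1: the phase.** For $Q=\rho e^{i\theta}\in\mathbb H$,
$$\arg(1-cQ)-\arg(1-\beta Q)=-\int_\beta^c\frac{\operatorname{Im}Q}{|1-sQ|^2}\,ds.$$
Since $d-1$ is even, a continuous branch of $\arg\tilde F$ on $\mathbb H$ is
$$A(\rho,\theta)=\pi-d(\pi-\theta)-PJ(\rho,\theta)\sin\theta,\qquad J=\sum_j\int_{\beta_j}^{c_j}\frac{ds}{\rho^{-1}+s^2\rho-2s\cos\theta}.$$
Here $J>0$ and $\partial_\theta J<0$. Also $A<\theta$, and $A\to\pi$ as $\theta\to\pi$.

We claim that $\partial_\theta A>0$ wherever $A\ge0$. For $\theta\ge\pi/2$, the product $J\sin\theta$ decreases, so $\partial_\theta A\ge d$. For $\theta<\pi/2$, the condition $A\ge0$ forces $d=1$. Then $A$ is $\sin\theta$ times the nonnegative function $\theta/\sin\theta-PJ$, whose derivative is positive. This proves the claim.

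Hence, for each $\rho$, the set where $A>0$ is an interval $(\theta_0(\rho),\pi)$. For $s<1<\rho$ we have $\rho^{-1}+s^2\rho<\rho+s^2\rho^{-1}$, and so
$$A(1/\rho,\theta)>A(\rho,\theta)\qquad(\rho>1).\tag{4}$$

**Step 2: inversion.** Let $U=\{Q\in\mathbb H:A>0\}$. It is open. It is connected because it is a union of circular arcs adjoining the negative axis. On $U$ we have $0<A<\pi$, so $\tilde F(U)\subset\mathbb H$. On the boundary of $U$ in the Riemann sphere, $\tilde F$ is real or infinite. Thus $\tilde F:U\to\mathbb H$ is proper and has a finite degree.

Suppose $Q_k\in U$ and $\tilde F(Q_k)$ tends to a negative number. Then $A\to\pi$, hence $\theta\to\pi$, so the $Q_k$ accumulate only on $[-\infty,0]$. The function $s\mapsto E(-s)$ is positive and increasing for $s\geq0$. So $\tilde F$ is a bijection of $[-\infty,0]$ onto itself, with nonzero derivative on $(-\infty,0)$. Therefore $Q_k$ converges to a single point, near which $\tilde F$ is injective.

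The degree is thus one, and $\tilde F:U\to\mathbb H$ is conformal. Its inverse extends continuously to $(-\infty,0)$.

**Step 3: the shape of $K$.** Let $\theta_*=\theta_0(1)$ and $\Gamma=\{e^{i\theta}:\theta_*\le\theta\le\pi\}$. With $y=1-\cos\theta$,
$$\Big|\frac{1-ce^{i\theta}}{1-\beta e^{i\theta}}\Big|^2=\frac{(1-c)^2+2cy}{(1-\beta)^2+2\beta y}.$$
This increases strictly in $y$ when $\beta<c$. So $|E(e^{i\theta})|$ increases strictly from $1$ to $\phi$ on $[0,\pi]$. Put $R_1=|E(e^{i\theta_*})|<\phi$.

Along $\Gamma$, the argument of $\tilde F$ increases from $0$ to $\pi$, and its modulus increases from $R_1^P$ to $\phi^P$. Hence $\tilde F(\Gamma)$ and its mirror image form a polar graph, which bounds a Jordan domain $\tilde\Omega$. The set $\Omega=\{w:w^P\in\tilde\Omega\}$ is also bounded by a polar graph, and $R_1\mathbb D\subset\Omega\subset\phi\mathbb D$.

The arc $\Gamma$ cuts $U$ into $U_-=U\cap\mathbb D$ and $U_+=U\setminus\overline{\mathbb D}$. Its image cuts $\mathbb H$ into a bounded and an unbounded component. By Step 2,
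$$\tilde F(U_-)=\tilde\Omega\cap\mathbb H.$$
Taking closures and mirror images shows that $\tilde F(\overline{\mathbb D})$ contains the closure of $\tilde\Omega$. If $\omega^P=1$, then $F(\omega q)=\omega^dF(q)$. Since $d$ and $P$ are coprime, $K$ is invariant under multiplication by all $P$-th roots of unity. Hence $\overline\Omega\subset K$.

Conversely, let $q\in\mathbb T$. If $q^P$ lies in $\Gamma$ or its mirror image, then $F(q)\in\partial\Omega$. Otherwise $|F(q)|<R_1$. So $\partial K\subset F(\mathbb T)\subset\overline\Omega$, which gives $K=\overline\Omega$ and $R=R_1$.

Next, $R=1$ exactly when $\theta_*=0$. For $d\ge3$ this fails, because $A(1,\theta)\to(1-d)\pi<0$ as $\theta\to0$. For $d=1$, the function $A(1,\theta)/\sin\theta$ increases strictly from the limit $1-PJ(1,0)=F'(1)$. So $\theta_*=0$ exactly when $F'(1)\ge0$. This proves (a).

The description of $\partial\Omega$ and the coprimality of $d$ and $P$ give the first statement of (b). If $\theta_*>0$, then $\partial_\theta A>0$ on the closed arc $\Gamma$. So $F'\ne0$ on $\mathcal B$, and each boundary arc meets the rays through its endpoints transversally. This proves the rest of (b).

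**Step 4: reflection.** Let $\Psi:\tilde\Omega\to\mathbb D$ be conformal, with $\Psi(0)=0$ and $\Psi'(0)>0$. By symmetry it maps $\tilde\Omega\cap\mathbb H$ onto $\mathbb D\cap\mathbb H$.

The function $B=\Psi\circ\tilde F$ maps $U_-$ onto $\mathbb D\cap\mathbb H$, and $|B|=1$ on $\Gamma$. By Eq. (4), the reflection $Q\mapsto1/\bar Q$ maps $U_+$ into $U_-$. The Schwarz reflection
$$B(Q)=1\big/\overline{B(1/\bar Q)},\qquad Q\in U_+,$$
therefore extends $B$ to a holomorphic map $U\to\mathbb H$. This map has finite negative boundary values on $(-\infty,-1]$.

Composing with the inverse from Step 2 extends $\Psi$ to a holomorphic map $\mathbb H\to\mathbb H$, with continuous real boundary values on $(-\infty,R^P)$. Since $\Psi(0)=0$, the Nevanlinna representation takes the form
$$\Psi(\xi)=\xi S(\xi),\qquad S(\xi)=\int_{[0,R^{-P}]}\frac{d\nu_0(t)}{1-t\xi},$$
with $\nu_0$ finite, positive and nonzero.

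The functions $S$ of this form are exactly those that are holomorphic off $[R^P,\infty)$, are positive on $(-\infty,R^P)$, and satisfy $\operatorname{Im}S\ge0$ on $\mathbb H$ (Krein and Nudelman, 1977, Appendix). Hence
$$S^\tau\text{ has the same form for every }0<\tau\le1.\tag{5}$$

The function $wS(w^P)^{1/P}$ has $P$-th power $\Psi(w^P)$. It therefore maps $\Omega$ properly onto $\mathbb D$, with a single simple zero, and so it equals $\psi$. Eq. (5) with $\tau=1/P$ gives the representation in (c). The measure $\nu$ is not concentrated at $0$, because $R<\phi$ and so $\Omega$ is not a disc centered at $0$. ∎

## Appendix B. Proof of the Limit in Proposition 2

Let $c=\lim\Phi_n(\mu)/\lambda^n$. We must show that $c^2\le e^{-D}$. We keep the notation of Appendix A, and put
$$b=\psi(1),\qquad k(\zeta)=\frac{1-b^2}{1-b\zeta},\qquad \zeta(q)=\psi(F(q)).$$
Then $k(b)=1$. On $\mathbb T$, we have $|\zeta|=1$ on $\mathcal B$ and $|\zeta|<1$ elsewhere.

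**Step 1: positivity.** Let $p=\sum p_j\xi^j$ be a real polynomial that is positive on $\mathbb R$. We claim that $\psi(w)^np(w^P)$ has nonnegative Taylor coefficients for all large $n$.

By Eq. (5), $\log S=\lim_{\tau\to0}(S^\tau-1)/\tau$ has nonnegative coefficients beyond the constant term. Its linear coefficient $\sigma$ is positive, because $S$ is not constant. So $S^{n/P}$ is $e^{v\xi}$ times a series with nonnegative coefficients, where $v=n\sigma/P$.

The coefficient of $\xi^l$ in $p(\xi)e^{v\xi}$ is
$$\frac{v^l}{l!}\sum_jp_j\,y\Big(y-\frac1v\Big)\cdots\Big(y-\frac{j-1}v\Big),\qquad y=\frac lv.$$
As a polynomial in $y$, the sum has the same degree and leading coefficient as $p$. Its coefficients converge to those of $p$ as $v\to\infty$. It is therefore positive on $\mathbb R$ for large $v$. Since $\psi^n=w^nS(w^P)^{n/P}$, the claim follows.

**Step 2: test networks.** For large $n$, the function
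$$g_n(w)=\psi(w)^n\,p(w^P)\,k(\psi(w))$$
has nonnegative coefficients and vanishes to order $n$ at $0$. It is continuous on $K$, and $g_n(1)=b^np(1)$. Apply Lemma 2 to $g_n(sw)$ and let $s\to1$. We get
$$\frac{\Phi_n(\mu)^2}{\lambda^{2n}}\le\frac1{p(1)^2}\int|\zeta|^{2n}\,|p(F^P)\,k(\zeta)|^2\,d\mu .$$
As $n\to\infty$, only the integral over $\mathcal B$ survives.

Now let $h$ be a real polynomial with no zero in $\overline{\mathbb D}$ and with $h(b^P)=1$. By Mergelyan's theorem and symmetry, $\sqrt{h\circ\Psi}$ is a uniform limit of real polynomials $p_1$ on the closure of $\tilde\Omega$. Taking $p=p_1^2+\varepsilon$ and passing to the limit gives
$$c^2\le\int_{\mathcal B}|h(\zeta^P)|^2|k(\zeta)|^2d\mu=\int_{\mathbb T}|h|^2d\kappa.\tag{6}$$
Here $\kappa$ is the image of $|k(\zeta)|^2\mu|_{\mathcal B}$ under $q\mapsto\zeta(q)^P$.

**Step 3: Szegő's theorem.** Let $a=b^P$, and let $\omega_a$ be the harmonic measure of $\mathbb D$ at $a$. For any finite measure $\kappa$ on $\mathbb T$, Szegő's theorem (Simon, 2005, Section 2.5) states that
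$$\inf\Big\{\int|h|^2d\kappa:\ h\text{ a polynomial},\ h(a)=1\Big\}=\exp\int\log\frac{d\kappa_{\rm ac}}{d\omega_a}\,d\omega_a.\tag{7}$$

Restricting $h$ as in Step 2 does not change this infimum. Since $\kappa$ is symmetric, averaging $h$ with its conjugate reflection makes it real without increasing the integral. Reflecting its zeros out of $\mathbb D$ preserves $|h|$ on $\mathbb T$ and does not decrease $|h(a)|$. A slight dilation then removes any zeros on $\mathbb T$.

It remains to evaluate Eq. (7). Let $\mathcal P(\zeta)=(1-b^2)/|1-b\zeta|^2$, so that $|k|^2=(1-b^2)\mathcal P$. The map $q\mapsto\zeta$ is a piecewise smooth diffeomorphism of $\mathcal B$ onto $\mathbb T$ apart from finitely many points, so it keeps singular measures singular. It carries $m\,d\ell$ to $\mathcal P\,d\ell$. It carries $f\,d\ell$ to $\tilde f\,d\ell$, where $\tilde f/\mathcal P=f/m$.

Multiplying $q$ by a $P$-th root of unity $\omega$ multiplies $\zeta$ by $\omega^d$. By the assumption on $f$, the density $\tilde f$ is therefore a function of $\zeta^P$. The map $\zeta\mapsto\zeta^P$ carries $\mathcal P\,d\ell$ to $\omega_a$. Hence
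$$\frac{d\kappa_{\rm ac}}{d\omega_a}(\zeta^P)=(1-b^2)\tilde f(\zeta)=|k(\zeta)|^2\,\frac fm .$$

Finally, $\log|k|$ is harmonic on $\overline{\mathbb D}$ and vanishes at $b$, so $\int\mathcal P\log|k|^2d\ell=0$. The right side of Eq. (7) thus equals $e^{-D}$, and Eq. (6) gives $c^2\le e^{-D}$. ∎
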